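# Marginal values and uniqueness of multipliers in generic optimal control problems with vertex-free control sets

Claude

*Autonomous unpublished manuscript*

Betrachtet werden glatte parameterabhängige Steuerungsprobleme mit festen Endpunkten, relaxierten Steuerungen und $A\ge0$ Zustandsbeschränkungen; alle Seiten des kompakten Steuerbereichs sollen eine Dimension größer als $A$ haben. Nach fast jeder polynomialen Störung hinreichend hohen Grades von Dynamik und Zielfunktion gilt für alle zulässigen Parameter mit inneren Endpunkten und unabhängigen Gradienten der aktiven Zustandsbeschränkungen: Entweder ist der Optimalwert lokal Lipschitz-stetig und seine Richtungsableitungen sind durch eindeutig bestimmte Multiplikatoren exakt gegeben, oder er fällt mit unendlicher Steigung.

Рассматриваются гладкие параметрические задачи оптимального управления с закреплёнными концами, обобщёнными управлениями и $A\ge0$ фазовыми ограничениями; все грани компактного множества управлений имеют размерность больше $A$. После почти любого полиномиального возмущения (достаточно высокой степени) динамики и функционала для всех допустимых параметров с внутренними концами и независимыми градиентами активных фазовых ограничений справедлива альтернатива: либо оптимальное значение локально липшицево и его производные по направлениям точно выражаются через однозначно определённые множители, либо оно убывает с бесконечным наклоном.

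We consider smooth parameterized control problems with fixed end points, relaxed controls and $A\ge0$ state constraints, on a compact control set whose faces all have dimension greater than $A$. After almost every time dependent polynomial perturbation of dynamics and cost, of sufficiently high degree, an alternative holds at all feasible parameters for which the end points are interior and the active state constraints have independent gradients. Either every optimal arc has a unique normal multiplier, the optimal value $V$ is locally Lipschitz, and these multipliers give its directional derivatives and generalized gradient exactly; or some optimal arc is strictly abnormal and $V$ decreases with infinite slope. The second case occurs only on a null set. For $A=0$ the multiplier is unique up to a factor in both cases, Gollan's upper estimates become equalities, and the attainable set is a union of balls of one radius. For $A=0$ and dynamics satisfying a Lie rank condition, the alternative is already obtained by perturbing the cost alone.

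## 1. Introduction

The multipliers of the maximum principle are commonly read as marginal values, that is, as derivatives of the optimal value $V(p)$ with respect to a parameter $p$. GOLLAN [10], continuing work of MAURER [13], showed how much of this survives without controllability assumptions: the multipliers bound the lower directional derivative of $V$ from above and give an outer estimate of its generalized gradient. He also described what can go wrong. The bounds can be strict because there are too many multipliers. An abnormal multiplier can be harmless, can indicate a vertical tangent of $V$, or can indicate a loss of feasibility. To identify a multiplier with a derivative he assumes both that the derivative exists and that the multiplier is unique [10, Corollary 3.4].

Later work, for instance [5, 8], derives Lipschitz continuity or semiconcavity of $V$ from the absence of abnormal multipliers. This is a hypothesis on the unknown solutions. In nonlinear programming it holds for almost every $p$ by Sard's theorem [16]. For smooth control systems Sard's theorem fails [11].

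We show that for generic data the multipliers describe $V$ much more precisely, and that they do so at all parameters simultaneously. The control set is subject to condition (1.2) below, and the parameters to a geometric condition which we call properness. The results are as follows.

1. An arc which has a normal multiplier has no other one, normal or abnormal, apart from its multiples (Chapter 3). No rank condition connecting the state constraints with the dynamics is imposed.
2. At a proper parameter with finite value, either $V$ decreases with infinite slope, or $V$ is Lipschitz nearby and the multipliers give its directional derivatives and generalized gradient exactly. The first case occurs on a null set only (Chapter 4).
3. Without state constraints, abnormal multipliers are unique as well, the estimates of [10] are equalities in every direction, and the epigraph of $V$ and the attainable set satisfy an interior ball condition (Chapter 5).
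4. Without state constraints and under a Lie rank condition, statement 1 and the alternative in statement 2 hold for fixed dynamics and a generic cost.

The alternative is false for control sets with vertices, and it is also false in finite dimensional optimization (Chapter 6). Mixed constraints are not treated.

The closest earlier results are those of BONNARD and KUPKA [2] and of CHITOUR, JEAN and TRÉLAT [6, 7]. They prove that nontrivial singular trajectories of generic control-affine systems have corank one and, for costs quadratic in the control, are generically strictly abnormal. We use their principle that a property of infinite codimension can be excluded along all trajectories at once. Their proofs rest on the affine structure, perturb the vector fields, and involve no active control or state constraints. The interior ball property was obtained by CANNARSA and FRANKOWSKA [4] for systems whose velocity sets already have it, whereas here the velocities may form a closed curve in $\mathbf R^n$. Generic properties of control-affine problems with a free end point are studied in [3].

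The obstacle in the nonlinear case is that optimal controls are merely measurable, so that the necessary conditions cannot be differentiated repeatedly. Lemma 2.1 removes it: a smooth differential-algebraic system with a measurable solution has a formal power series solution. The lemma can be regarded as a smooth substitute for the stratification arguments of SUSSMANN [17].

We deal with the following problem, in which $p=(c,z,q)\in\mathbf R^k\times\mathbf R^n\times\mathbf R^A$:

$$
\begin{aligned}
(P)_p:\quad &V(p)=\inf I(a),\qquad I(a)=\int_0^1L(t,x(t),\sigma_t,c)\,dt,\quad\text{subject to}\\
&\dot x=f(t,x,\sigma_t,c),\qquad x(0)=X_0(c),\qquad x(1)=z,\\
&\psi^\alpha(t,x(t),c)\le q^\alpha,\qquad 0\le t\le1,\quad1\le\alpha\le A .
\end{aligned}\tag{1.1}
$$

An arc is a pair $a=(x(\cdot),\sigma)$, where $\sigma=(\sigma_t)$ is a relaxed control, i.e., a measurable family of probability measures on $U$. We write $G(\sigma_t)=\int G(u)\,d\sigma_t(u)$ and $F=(L,f)$. All data are of class $C^\infty$ on the whole space, and $|f|\le C(1+|x|)$ for $t\in[0,1]$, $u\in U$, locally uniformly in $c$.

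The relaxed controls form a compact metrizable set in the weak topology, and $x(\cdot)$ and $I$ depend continuously on $(\sigma,c)$ (cf. [18]). Hence $V$ is lower semicontinuous. If $V(p)<\infty$, the set $M(p)$ of optimal arcs is nonempty and compact.

The control set $U\subset\mathbf R^m$ is nonempty and compact. It is given by finitely many smooth equations and inequalities whose active gradients are linearly independent. The points with the same active constraints form a manifold, called a face. Let $T_u$ be the tangent space of the face through $u$. We assume throughout that

$$
\dim T_u>A\qquad\text{for all }u\in U.\tag{1.2}
$$

For $A=0$ this says that $U$ has no vertices. A ball or a sphere in $\mathbf R^m$ satisfies (1.2) if $m\ge A+2$.

We replace $F$ by $F+P(\kappa,u)$, where $P$ is a polynomial of degree at most $D$, and denote the perturbed data again by $F$. For *full perturbations* all $n+1$ components of $P$ are free. For *cost perturbations* only $L$ is changed. The variable $\kappa$ is either $t$ or $x/\sqrt{1+|x|^2}$. In the second case we speak of *autonomous* perturbations. **For cost perturbations and for autonomous perturbations we assume $A=0$.**

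Let $\mathcal P$ be the space of polynomials in use. A subset of $\mathcal P$ is *negligible* if it is covered by countably many compact sets of Hausdorff dimension at most $\dim\mathcal P-1$. Such a set has measure zero and is of first category.

A parameter $p$ is *proper* if

- $\psi^\alpha(0,X_0(c),c)<q^\alpha$ and $\psi^\alpha(1,z,c)<q^\alpha$ for all $\alpha$;
- the gradients $\psi^\alpha_x$ of the active constraints are linearly independent at each $(t,x)\in[0,1]\times\mathbf R^n$ with $\psi(t,x,c)\le q$;
- in the case of autonomous perturbations, $z\neq X_0(c)$.

For $A=0$ and $\kappa=t$ every parameter is proper.

Let $a$ be admissible for a proper $p$. The contact sets $C_\alpha=\{t\mid\psi^\alpha(t,x(t),c)=q^\alpha\}$ are compact subsets of $(0,1)$. Put $Y=(y^0,y)$ and $H=YF=y^0L+yf$. We consider triples $\omega=(y^0,y(\cdot),\mu)$, where $y^0\in\mathbf R$, $\mu^\alpha$ is a finite signed measure on $C_\alpha$, and

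$$
y(t)=y(1)+\int_t^1H_x\,ds-\int_{(t,1]}\psi_x^\alpha\,d\mu^\alpha .\tag{1.3}
$$

Functions are evaluated along $a$, and $\alpha$ is summed. The triple is determined by $(y^0,y(1),\mu)$. We define:

- $\Lambda(a)$ is the linear space of all $\omega$ such that, for almost every $t$ and all $u\in\operatorname{supp}\sigma_t$, the derivative $H_u(t,x(t),u,Y(t),c)$ vanishes on $T_u$.
- $\Omega(a)$ is the cone of all $\omega$ with $y^0\le0$, $\mu\ge0$ and $H(\sigma_t)=\max_UH$ almost everywhere. Its nonzero elements are the multipliers of $a$.
- $\Omega_0(a)$ and $\Omega_1(a)$ are the subsets of $\Omega(a)$ with $y^0=0$ and $y^0=-1$, respectively.

Clearly $\Omega(a)\subseteq\Lambda(a)$. The candidate for the gradient of $V$ with respect to $(c,z,q)$ is

$$
\pi(\omega)=\Big(\int\psi_c^\alpha\,d\mu^\alpha-\int_0^1H_c\,dt-y(0)X_0'(c),\ \ y(1),\ \ -\mu([0,1])\Big).\tag{1.4}
$$

## 2. Formal solutions of overdetermined systems

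A smooth function is called *flat* at a point if its Taylor series vanishes there.

**Lemma 2.1:** *Let $O\subseteq\mathbf R^{n_1}\times\mathbf R^{n_2}$ be open, let $\Phi:O\to\mathbf R^{n_1}$ be smooth with $\Phi^1\equiv1$, and let $\mathcal G$ be a countable family of smooth functions on $O$. Let $E\subseteq[0,1]$ have positive measure. Let $\zeta=(\xi,w):E\to O$ be measurable, with $\xi^1(t)=t$ and*

$$
\xi(t)=\xi(\tau)+\Phi(\zeta(\tau))(t-\tau)+o(t-\tau)\qquad(t\to\tau,\ t\in E)\tag{2.1}
$$

*for every $\tau\in E$. Then there are $\tau\in E$ and a smooth curve $\hat\zeta=(\hat\xi,\hat w)$, defined near $\tau$, with $\hat\zeta(\tau)=\zeta(\tau)$ and $\hat\xi^1(t)=t$, such that*

(i) *$d\hat\xi/dt-\Phi(\hat\zeta)$ is flat at $\tau$;*

(ii) *$G(\hat\zeta)$ is flat at $\tau$ for each $G\in\mathcal G$ with $G(\zeta(\tau))=0$.*

**Proof:** *Step 1.* Among the embedded submanifolds $S\subseteq O$ for which $\zeta^{-1}(S)$ has positive measure, choose one of least dimension. Replace $E$ by $\zeta^{-1}(S)$. Then:

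$(*)$ If $g$ is smooth on an open subset of $S$, then $g$ is flat at $\zeta(t)$ for almost every $t$ with $g(\zeta(t))=0$.

Indeed, $\{g=0,\ dg\neq0\}$ is a submanifold of smaller dimension, so its preimage is a null set. Apply this to all partial derivatives of $g$ in countably many charts, and use induction on their order.

*Step 2.* Regard $\xi$ as a map on $S$. After passing to a subset of $E$ of positive measure, its differential has the same rank $r$ at all points $\zeta(t)$. We may also assume that these points lie in one chart $(b,b')$ of $S$, in which $b$ consists of $r$ components of $\xi$. Write $\xi=h(b,b')$ in this chart, and let $\Phi^*$ consist of the components of $\Phi$ which correspond to $b$. By the choice of $r$ we have $h_{b'}=0$ at all points $\zeta(t)$. By $(*)$, $h_{b'}$ is flat at $\zeta(t)$ for almost every $t$.

*Step 3.* We claim that

$$
\Phi=h_b\Phi^*\quad\text{at }\zeta(\tau),\text{ for almost every }\tau\in E.\tag{2.2}
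$$

Let $\nu$ be the image of Lebesgue measure on $E$ under $\zeta$, and let $n_0=n_1+n_2$. The derivative of $n_0$-dimensional Lebesgue measure with respect to $\nu$ exists and is finite $\nu$-almost everywhere [12, Theorem 2.12]. So for almost every $\tau$ there is $\gamma>0$ such that the ball of radius $\rho$ about $\zeta(\tau)$ has $\nu$-measure at least $4\gamma\rho^{n_0}$ for all small $\rho$. Hence there are $t_\rho\in E$ with

$$
\gamma\rho^{n_0}\le|t_\rho-\tau|\le|\zeta(t_\rho)-\zeta(\tau)|\le\rho .
$$

The coordinates $(b_\rho,b'_\rho)$ of $\zeta(t_\rho)$ differ by $O(\rho)$ from the coordinates $(b_0,b'_0)$ of $\zeta(\tau)$. If $h_{b'}$ is flat at $\zeta(\tau)$, then

$$
h(b_\rho,b'_\rho)-h(b_\rho,b'_0)=O(\rho^{n_0+1})=o(t_\rho-\tau).
$$

By (2.1), $b_\rho-b_0=\Phi^*\cdot(t_\rho-\tau)+o(t_\rho-\tau)$. Therefore

$$
\xi(t_\rho)-\xi(\tau)=h_b\Phi^*\cdot(t_\rho-\tau)+o(t_\rho-\tau),
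$$

and comparison with (2.1) gives (2.2).

*Step 4.* By $(*)$ we can fix $\tau$ such that $\Phi-h_b\Phi^*$ is flat at $\zeta(\tau)$ as a function on $S$, and such that the same holds for each $G\in\mathcal G$ which vanishes there. Solve $\dot b=\Phi^*(b,b'_0)$, $b(\tau)=b_0$. Let $\hat\zeta(t)$ be the point of $S$ with coordinates $(b(t),b'_0)$. Then $d\hat\xi/dt=h_b\Phi^*$, which yields (i), and (ii) is clear. Finally, $\hat\xi^1(t)-t$ is flat at $\tau$, so we may replace $\hat\xi^1$ by $t$. ∎

The second tool is a dimension count. A *scheme* is a smooth expression

$$
R=R(t,\tau,\gamma,\dot\gamma,\chi,P)\in\mathbf R^{e'}.
$$

Here $\gamma$ is an unknown curve in an open subset of $\mathbf R^e$, $\chi\in\mathbf R^{e_0}$ is constant, $P\in\mathcal P$, and $e'>e$. In this chapter and the next we write $s=t-\tau$.

Fix $N\ge2e+e_0+2$. We call $P$ *exceptional* for the scheme if there are $\tau$, $\chi$ and a smooth $\gamma$ with two properties. First, $R$ is flat at $t=\tau$. Second, for each $i=1,\dots,N$ and $r\in\mathbf R^{e'}$ there are $\delta P\in\mathcal P$ and a polynomial $\delta\gamma$ of degree at most $N+1$ for which the first variation of $R$ is

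$$
\delta R=s^ir+O(s^{i+1}).\tag{2.3}
$$

**Lemma 2.2:** *The exceptional $P$ of a scheme form a negligible set.*

**Proof:** The Taylor coefficients of orders $1,\dots,N$ of $R$ at $\tau$ are smooth functions of $\tau$, $\chi$, $P$ and the Taylor coefficients of orders $0,\dots,N+1$ of $\gamma$. An exceptional $P$ belongs to a zero of this map at which, by (2.3), the map is a submersion. Such zeros form a manifold of dimension

$$
\dim\mathcal P+1+e_0+e(N+2)-e'N\le\dim\mathcal P-1 .
$$

Its projection to $\mathcal P$ is negligible. ∎

We shall verify (2.3) in triangular form. The expression $R$ is split into blocks $R_0,\dots,R_3$. For each block and each $i$ we give variations which change this block by $s^ir+O(s^{i+1})$ with $r$ arbitrary, the earlier blocks by $O(s^{i+1})$, and the later blocks by $O(s^i)$. Adding such variations gives (2.3).

## 3. Uniqueness of the multipliers

From now on $D\ge D_0$, where $D_0$ depends only on $n,m,k$ and is specified in Step 1 below.

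**Theorem 3.1:** *Assume (1.2). For all full perturbations outside a negligible set, the following holds for every proper $p$ and every admissible arc $a$.*

(i) *For any $\omega_1,\omega_2\in\Lambda(a)$, the vectors $Y_1(t),Y_2(t)$ are linearly dependent for almost every $t$. In particular, $\dim\Lambda(a)\le1$ if $A=0$.*

(ii) *If $\Omega_1(a)\neq\emptyset$, then $\dim\Lambda(a)=1$. Thus $\Omega_1(a)$ has one element and $\Omega_0(a)=\{0\}$.*

(iii) *For $Y\neq0$ the function $H(t,x,\cdot,Y,c)$ is never constant on $U$. The cone $\Omega(a)$ contains no line.*

For cost perturbations we need a condition on $f$. Let $u\in U$, and let $v$ be a local coordinate on the face through $u$. With $u$ and $c$ frozen, consider the vector fields

$$
Z=\partial_t+f\,\partial_x,\qquad Z_\beta=(\partial_v^\beta f)\,\partial_x\quad(|\beta|\ge1).
$$

Let $\mathcal I(u,c)$ be the smallest linear space which contains the $Z_\beta$ and is closed under Lie brackets with $Z$ and the $Z_\beta$. The condition is

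$$
\mathcal I(u,c)\text{ spans }\mathbf R^n\text{ at every }(t,x)\in[0,1]\times\mathbf R^n,\text{ for all }u\in U\text{ and all }c.\tag{3.1}
$$

Conditions of this kind were used by SONTAG [15] and CORON [9] to show that generic smooth controls are nonsingular. If $f$ is affine in $u$ and $U$ is a ball or sphere in $\mathbf R^m$, $m\ge2$, then (3.1) is the usual strong accessibility rank condition.

**Theorem 3.2:** *Assume $A=0$, (1.2) and (3.1). Then statement (ii) of Theorem 3.1 holds, for every proper $p$ and every admissible arc, for all cost perturbations outside a negligible set.*

**Remark 3.3:** The negligible set does not depend on $p$, and the number $k$ of parameters is arbitrary. For $\kappa=t$ the perturbation does not involve $x$. Hence systems linear in $x$ stay linear in $x$, and state variables which represent isoperimetric constraints keep this form. Theorem 3.2 applies when the dynamics have a structure which must not be changed at all.

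**Proof of Theorem 3.1:** *Step 1: Preparations.* Let $a$ be admissible, and let $E\subseteq[0,1]$ have positive measure. By Carathéodory's theorem, the $\sigma_t$-mean of $(f,F_x)$ is a convex combination of its values at no more than $K=(n+1)^2$ points of $\operatorname{supp}\sigma_t$. The points and weights can be selected measurably.

Fix a countable atlas for each face. After shrinking $E$ we have on $E$ a fixed number $l\le K$ of distinct points $u_1,\dots,u_l$ with positive weights $\lambda_1,\dots,\lambda_l$, and each $u_j$ lies in a fixed chart with coordinate $v_j$. Put

$$
v=(v_1,\dots,v_l)\in\mathbf R^{\bar m},\qquad w=(\lambda_2,\dots,\lambda_l,v),\qquad\bar G(w)=\sum_j\lambda_jG(u_j)
$$

for any function $G$ of $u$. The variable $w$ ranges in an open set, and $\bar m\ge l(A+1)$ by (1.2). On $E$ we may replace $f(\sigma_t)$ and $F_x(\sigma_t)$ by $\bar f(w)$ and $\bar F_x(w)$.

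We shall apply Lemma 2.1 and obtain smooth curves through some $(\tau,x(\tau),w(\tau))$. Along them there is an affine function $\ell$ of $\kappa$ with $\ell=s+O(s^2)$. This is trivial for $\kappa=t$. In the autonomous case it holds if $\dot x(\tau)\neq0$, and we then choose $E$ inside $\{\dot x\neq0\}$. That set has positive measure because $p$ is proper.

By Hermite interpolation at $u_1,\dots,u_l$ there is a polynomial $Q(u)$ of degree at most $2K$ such that $\bar Q(w(\tau))=0$ and $B=\bar Q_w(w(\tau))$ is prescribed arbitrarily. Along the smooth curves, the variation $\delta P=\ell^iQ$, $i\ge1$, gives

$$
\delta\bar F=O(s^{i+1}),\qquad\delta\bar F_x=O(s^i),\qquad\delta\bar F_w=s^iB+O(s^{i+1}).\tag{3.2}
$$

All schemes below have $e\le3n+K(m+1)+2m$ and $e_0\le k+2$. We fix $N$ as required in Chapter 2 for these bounds and put $D_0=N+2K$.

*Step 2: Proof of (i).* Suppose that $Y_1,Y_2$ are independent on a set $E$ of positive measure. If $A=0$, they solve a linear differential equation and are independent everywhere, so the choice of $E$ in Step 1 is possible. Shrink $E$ as in Step 1, and also so that the set $J$ of active state constraints is constant on $E$.

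The functions $y_1,y_2$ have bounded variation. Hence almost everywhere on $E$

$$
\psi^J=q^J,\qquad\dot x=\bar f,\qquad\dot y_j=-Y_j\bar F_x+\nu_j\psi_x^J,\qquad Y_j\bar F_v=0\qquad(j=1,2),
$$

where $\nu_j$ is the density of the absolutely continuous part of $\mu_j^J$. Discard the null set and apply Lemma 2.1 with $\xi=(t,x,y_1,y_2)$ and the measurable unknowns $(w,\nu_1,\nu_2)$. We obtain smooth curves, denoted by the same letters, for which the following expressions are flat at some $\tau\in E$:

$$
\begin{aligned}
R_0&=\psi_t^J+\psi_x^J\dot x,&R_1&=\dot x-\bar f,\\
R_2&=\big(s(\dot y_j+Y_j\bar F_x-\nu_j\psi_x^J)\big)_{j=1,2},\qquad&R_3&=(Y_j\bar F_v)_{j=1,2}.
\end{aligned}
$$

The constants are $c,y_1^0,y_2^0$. There are $e=3n+\bar m+l-1+2|J|$ unknown functions and $e'=|J|+3n+2\bar m$ equations. Thus

$$
e'-e=\bar m-l+1-|J|\ge(l-1)A+1>0,
$$

and we have a scheme. The triangular variations are the following, with $b$ a free vector.

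- For $R_0$ take $\delta x=s^{i+1}b$. The leading term is $(i+1)s^i\psi_x^Jb$, and $\psi_x^J$ has full rank at $\tau$ since $p$ is proper.
- For $R_1$ take $\delta P=\ell^i(0,-b)$. The leading term is $s^ib$. The block $R_0$ is unchanged, and $\delta R_2=O(s^i)$ because of the factor $s$ in $R_2$.
- For $R_2$ take $\delta(y_1,y_2)=s^ib$. The leading term is $is^ib$. The blocks $R_0,R_1$ are unchanged.
- For $R_3$ take $\delta P=\ell^iQ$. By (3.2) the earlier blocks change by $O(s^{i+1})$. The leading term is $s^i(Y_1B',Y_2B')$, where $B'$ consists of the $v$-columns of $B$. It is arbitrary since $Y_1(\tau),Y_2(\tau)$ are independent.

In each case the later blocks change by $O(s^i)$. So $P$ is exceptional for one of countably many schemes, indexed by $l$, $J$ and the charts. Lemma 2.2 gives (i).

*Step 3: Proof of (ii).* Let $\omega_1\in\Omega_1(a)$ and $\omega\in\Lambda(a)$. After subtracting a multiple of $\omega_1$ we have $y^0=0$. By (i), $y(t)=0$ almost everywhere. Since $y$ is right continuous, and continuous at $1$, it vanishes identically. Now (1.3) shows that the vector measure $\psi_x^\alpha\,d\mu^\alpha$ is zero. The independence of the active gradients gives $\mu=0$.

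*Step 4: Proof of (iii).* Fix distinct points $u_0,\dots,u_r\in U$, where $r=2n+k+3$. For $Y\neq0$ the $r$ equations

$$
Y\big(F(t,x,u_j,c)-F(t,x,u_0,c)\big)=0,\qquad1\le j\le r,
$$

are submersive with respect to $P$, by interpolation. There are only $r-1$ further unknowns $(t,x,c,Y)$. Hence these equations are solvable only for a negligible set of $P$.

Finally, if $\pm\omega\in\Omega(a)$, then $y^0=0$, $\mu=0$, and $H$ is constant on $U$ for almost every $t$. Therefore $\omega=0$. ∎

**Proof of Theorem 3.2:** *Step 1: An additional equation.* If (ii) fails, there are $Y=(-1,y)\in\Omega_1(a)$ and $(0,\eta)\in\Lambda(a)$ with $\eta(t)\neq0$ for all $t$. Choose $E$ and $w$ as above. All the points $u_j$ maximize $YF$, so $Y\bar F$ is stationary also with respect to the weights. Almost everywhere on $E$ we have

$$
\dot x=\bar f,\qquad\dot\eta=-\eta\bar f_x,\qquad\dot y=-Y\bar F_x,\qquad\eta\bar f_v=0,\qquad Y\bar F_w=0 .
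$$

Put $\bar Z=\partial_t+\bar f\,\partial_x$. Let $\mathcal X$ be the countable family of vector fields obtained from the components of $\bar Z_v$ by repeatedly differentiating with respect to $w$ and bracketing with $\bar Z$. These fields depend smoothly on $(w,c)$, have no $\partial_t$-component, and do not depend on $P$. Apply Lemma 2.1 with $\xi=(t,x,\eta,y)$, letting $\mathcal G$ consist of the components of $Y\bar F_w$ and the functions $\eta X$, $X\in\mathcal X$.

*Claim:* There is $X\in\mathcal X$ with $\eta X=0$ and $\eta X_w\neq0$ at $\tau$.

Suppose not, and let $\eta X=0$ at $\tau$. Then $\eta X_w=0$ there. Moreover $\eta X$ is flat along the smooth curve, so that at $\tau$

$$
0=\frac d{dt}(\eta X)=\eta[\bar Z,X]+\eta X_w\dot w=\eta[\bar Z,X].
$$

By induction $\eta(\tau)$ annihilates all of $\mathcal X$.

The linear combinations of elements of $\mathcal X$ with coefficients smooth in $w$ form a space which is closed under $\partial_w$ and under brackets with $\bar Z$. By Leibniz' rule it is closed under brackets with all $w$-derivatives of $\bar Z$. The fields $Z,Z_\beta$ formed at $u_1$ satisfy

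$$
Z_\beta=\lambda_1^{-1}\partial_{v_1}^\beta\bar Z,\qquad Z=\bar Z-\sum_{j\ge2}\lambda_j\,\partial_{\lambda_j}\bar Z .
$$

Hence $\eta(\tau)$ annihilates $\mathcal I(u_1,c)$, in contradiction to (3.1). This proves the claim.

*Step 2: The scheme.* With $X$ as in the claim, the expressions

$$
R_0=\eta X,\qquad R_1=(\dot x-\bar f,\ \dot\eta+\eta\bar f_x),\qquad R_2=s(\dot y+Y\bar F_x),\qquad R_3=Y\bar F_w
$$

are flat at $\tau$. Their number exceeds that of the unknowns $x,\eta,y,w$ by one. For $R_0,\dots,R_3$ we use, in this order,

$$
\delta w=s^ib,\qquad\delta(x,\eta)=s^{i+1}b,\qquad\delta y=s^ib,\qquad\delta L=\ell^iQ .
$$

The leading terms are $s^i\eta X_wb$, $(i+1)s^ib$, $is^ib$ and $-s^iB$, and each is arbitrary. Earlier blocks change by $O(s^{i+1})$, in the last case by (3.2). Later blocks change by $O(s^i)$. So $P$ is exceptional for one of countably many schemes, and Lemma 2.2 applies. ∎

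## 4. The optimal value function

We call problem (1.1) *generic* if it results from a perturbation outside the negligible set of Theorem 3.1 or of Theorem 3.2, under the assumptions of the respective theorem. If then $\Omega_1(a)=\{\omega\}$, we write $\pi(a)=\pi(\omega)$. The function $V$ is *calm* at $p$ if

$$
\liminf_{p'\to p}\frac{V(p')-V(p)}{|p'-p|}>-\infty .
$$

**Theorem 4.1:** *Let the problem be generic, let $p$ be proper, and let $V(p)<\infty$. Then exactly one of the following cases occurs.*

A) *For every $a\in M(p)$ the set $\Omega_1(a)$ has one element and $\Omega_0(a)=\{0\}$. The function $V$ is finite and Lipschitz near $p$. Its directional derivatives and its Clarke generalized gradient are*

$$
V'(p;d)=\min_{a\in M(p)}\pi(a)d,\qquad\partial V(p)=\operatorname{cl}\operatorname{co}\{\pi(a)\mid a\in M(p)\}.\tag{4.1}
$$

B) *Some $a\in M(p)$ has $\Omega_1(a)=\emptyset$, and $V$ is not calm at $p$.*

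**Remark 4.2:** Calmness is a one-sided estimate at a single point, and by itself it says nothing about the feasibility of neighbouring problems. For generic data it implies their feasibility, the Lipschitz property, the uniqueness of the multipliers, and (4.1). The situation $\Omega_1\neq\emptyset$, $\Omega_0\neq\{0\}$, whose possible meanings are listed in [10, Remark 3.3], does not arise.

The proof uses a separation lemma which needs no genericity. It is a version of the arguments in [10, Theorems 3.1 and 5.2] for relaxed controls and state constraints. From here on $s$ denotes a slope.

**Lemma 4.3:** *Let $a$ be admissible for a proper $p$. Let $d=(\delta c,\delta z,\delta q)$ and $s\in\mathbf R$ satisfy*

$$
\pi(\omega)d+y^0s<0\qquad\text{for all }\omega\in\Omega(a)\setminus\{0\}.\tag{4.2}
$$

*Let $a_j$ be admissible for $p_j$, with $p_j\to p$ and $a_j\to a$. Let $d_j\to d$ and $\varepsilon_j\downarrow0$. Then*

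$$
V(p_j+\varepsilon_jd_j)<I(a_j)+\varepsilon_js\qquad\text{for all large }j.
$$

**Proof:** *Step 1.* The variations $\delta\sigma=\lambda(\sigma'-\sigma)$, with $\lambda\ge0$ and $\sigma'$ a relaxed control, form a convex cone. For each of them let

$$
\dot\xi=f_x\xi+f_c\,\delta c+f(\delta\sigma),\qquad\xi(0)=X_0'\,\delta c,
$$

$$
\delta I=\int_0^1\big(L_x\xi+L_c\,\delta c+L(\delta\sigma)\big)dt,\qquad g^\alpha=\psi_x^\alpha\xi+\psi_c^\alpha\,\delta c-\delta q^\alpha .
$$

For every solution $\omega$ of (1.3), integration by parts gives

$$
y^0(\delta I-s)+y(1)\big(\xi(1)-\delta z\big)-\int g^\alpha d\mu^\alpha=\int_0^1H(\delta\sigma)\,dt-\pi(\omega)d-y^0s.\tag{4.3}
$$

Let $\mathcal C\subseteq\mathbf R\times\mathbf R^n\times\prod_\alpha C(C_\alpha)$ be the convex set of all points

$$
(\delta I-s+r,\ \xi(1)-\delta z,\ g+\rho),
$$

where $r>0$ and the $\rho^\alpha$ are positive continuous functions on $C_\alpha$. We claim that $0$ is an interior point of $\mathcal C$.

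Otherwise some nonzero continuous functional $(y^0,y(1),-\mu)$ is nonpositive on $\mathcal C$. Indeed, if $0$ is not interior to the projection of $\mathcal C$ to $\mathbf R^n$, we separate there. If it is, then $\mathcal C$ has interior points, and the Hahn–Banach theorem applies.

Letting $r$ and $\rho$ grow, we get $y^0\le0$ and $\mu\ge0$. Define $\omega$ by (1.3). Letting $r,\rho\to0$ and using (4.3), we find

$$
\int_0^1H(\delta\sigma)\,dt\le\pi(\omega)d+y^0s\qquad\text{for all }\delta\sigma .
$$

Since the $\delta\sigma$ form a cone, the maximum condition follows, so $\omega\in\Omega(a)\setminus\{0\}$. The choice $\delta\sigma=0$ now contradicts (4.2). This proves the claim.

*Step 2.* By Step 1 there are variations $\lambda_i(\sigma^i-\sigma)$, $0\le i\le n$, with $\delta I<s$ and $g^\alpha<0$ on $C_\alpha$, whose vectors $e_i=\xi(1)-\delta z$ are the vertices of a simplex $\Delta$ with $0$ in its interior. Let $\sigma_j$ be the control of $a_j$. For $e=\sum\gamma_ie_i\in\Delta$, in barycentric coordinates, use the parameter $p_j+\varepsilon_jd_j$ and the relaxed control

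$$
\sigma_j+\varepsilon_j\sum_i\gamma_i\lambda_i(\sigma^i-\sigma_j).
$$

The first order expansions of state and cost about $a_j$ have remainders $O(\varepsilon_j^2)$, uniformly in $j$ and $e$. Their linear terms converge uniformly to those at $a$, because the state equation together with its variational equation is again a relaxed system.

Consequently, for large $j$ and all $e\in\Delta$, the cost is less than $I(a_j)+\varepsilon_js$. The function $\psi^\alpha-q^\alpha$ is nonpositive along $a_j$ and is decreased on a fixed neighbourhood of $C_\alpha$. Outside that neighbourhood it stays negative by continuity. The terminal error is $\varepsilon_j(e+o(1))$ and depends continuously on $e$. By Brouwer's theorem it vanishes for some $e\in\Delta$. ∎

Taking $d=0$ and $s=0$, we recover the maximum principle: $\Omega(a)\neq\{0\}$ for optimal $a$.

**Proof of Theorem 4.1:** The two cases exclude each other.

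*Step 1.* Suppose that $\Omega_1(a)\neq\emptyset$ for all $a\in M(p)$. The statement on the multipliers is Theorem 3.1 (ii) or Theorem 3.2. For each such $a$, condition (4.2) now reads $s>\pi(a)d$. Lemma 4.3 with constant sequences $p_j,a_j$ gives

$$
\limsup_{\varepsilon\downarrow0,\ d'\to d}\frac{V(p+\varepsilon d')-V(p)}\varepsilon\le\inf_{a\in M(p)}\pi(a)d.\tag{4.4}
$$

So $V$ is finite near $p$ and, being lower semicontinuous, continuous at $p$.

Let $p_j\to p$, $d_j\to d$, $\varepsilon_j\downarrow0$. A subsequence of arcs $a_j\in M(p_j)$ converges to some $a\in M(p)$. Along it Lemma 4.3 gives

$$
\limsup_j\frac{V(p_j+\varepsilon_jd_j)-V(p_j)}{\varepsilon_j}\le\pi(a)d.\tag{4.5}
$$

No sequence of such quotients with $|d_j|=1$ can therefore tend to $+\infty$. Hence $V$ is Lipschitz near $p$.

Next apply (4.5) with $p_j=p+\varepsilon_jd$ and the direction $-d$. It shows that each cluster value of $(V(p+\varepsilon d)-V(p))/\varepsilon$ is at least $\pi(a)d$ for some $a\in M(p)$. Together with (4.4) this proves the first formula in (4.1), including the attainment of the minimum.

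For Clarke's directional derivative, (4.5) gives $V^\circ(p;d)\le\max_a\pi(a)d$. Conversely, $V^\circ(p;d)\ge-V'(p;-d)=\max_a\pi(a)d$. This proves the second formula.

*Step 2.* Let $a\in M(p)$ have $\Omega_1(a)=\emptyset$, and let the perturbation be a full one. Then $\Omega(a)=\Omega_0(a)$. Consider the convex cone

$$
\Gamma=\{(y(1),-\mu([0,1]))\mid\omega\in\Omega(a)\}\subseteq\mathbf R^{n+A}.
$$

It is closed. Indeed, along a convergent sequence in $\Gamma$ a subsequence of the measures converges weakly. The functions $y$ then converge outside a countable set, and the maximum condition passes to the limit.

Only $\omega=0$ is mapped to $0\in\Gamma$. By Theorem 3.1 (iii), $\Gamma$ therefore contains no line. Hence there is a nonzero rational vector $d=(0,\delta z,\delta q)$ with $\pi(\omega)d<0$ for all nonzero $\omega\in\Omega(a)$. Lemma 4.3 applies with every $s$ and yields

$$
\lim_{\varepsilon\downarrow0}\frac{V(p+\varepsilon d)-V(p)}\varepsilon=-\infty.\tag{4.6}
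$$

*Step 3.* Let again $\Omega_1(a)=\emptyset$, now for a cost perturbation, so that $A=0$. Take $\delta c=0$ and consider the convex cone of all vectors $(\delta I+r,\xi(1))$, $r\ge0$. By (4.3) its polar consists of the vectors $Y(1)$ with $\omega\in\Omega(a)$. All of these have $y^0=0$, so $(-1,0)$ lies in the closure of the cone.

Thus for each $\rho>0$ some variation has $\delta I<-\frac12$ and $|\xi(1)|<\rho$. For small $\varepsilon$ it produces a parameter $p'$ with $|p'-p|<\rho\varepsilon$ and $V(p')<V(p)-\varepsilon/2$. Hence $V$ is not calm at $p$. ∎

**Corollary 4.4:** *For a generic problem, case A) holds on a relatively open subset of the proper parameters. For a generic full perturbation and every fixed $c$, the pairs $(z,q)$ for which $p$ is proper and case B) holds form a null set. Moreover, for almost every $(z,q)$ with $p$ proper and $V(p)<\infty$, the function $V(c,\cdot,\cdot)$ is differentiable, and the normal multiplier of every optimal arc satisfies*

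$$
\frac{\partial V}{\partial z}=y(1),\qquad\frac{\partial V}{\partial q^\alpha}=-\mu^\alpha([0,1]).
$$

**Proof:** A function which is Lipschitz near $p$ is calm at all nearby points. This gives the first statement.

For fixed $d$ the set of $p$ with $V(p)<\infty$ and (4.6) is a Borel set, since by lower semicontinuity only rational $\varepsilon$ need be considered. A real function of one variable has an infinite one-sided derivative only on a null set [14, Chapter IX, §4]. Apply this to $\arctan V$ on the lines parallel to $d$, use Fubini's theorem in $(z,q)$, and take the union over the rational $d=(0,\delta z,\delta q)$. This gives the second statement.

The last statement follows from Rademacher's theorem and (4.1). ∎

## 5. Problems without state constraints

In this chapter $A=0$. Let $\mathcal A(c)=\{z\mid V(c,z)<\infty\}$ be the attainable set, and let

$$
V_+(p;d)=\liminf_{\varepsilon\downarrow0,\ d'\to d}\frac{V(p+\varepsilon d')-V(p)}\varepsilon
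$$

be the lower derivative studied in [10].

For a generic full perturbation, a proper $p$ and $a\in M(p)$, the cone $\Omega(a)$ is a ray, by Theorem 3.1 (i), (iii) and the maximum principle. If this ray is abnormal, we put $\pi(a)=\pi(\omega)$ for the generator with $|y(1)|=1$. Define

$$
s(d,a)=\begin{cases}\pi(a)d,&\Omega_1(a)\neq\emptyset,\\-\infty,&\Omega_1(a)=\emptyset,\ \pi(a)d\le0,\\+\infty,&\Omega_1(a)=\emptyset,\ \pi(a)d>0.\end{cases}
$$

**Theorem 5.1:** *Let $A=0$ and let the problem be generic.*

(i) *In case A) of Theorem 4.1, $V$ is semiconcave near $p$, i.e., $V-C|\cdot|^2$ is concave there for some $C$.*

*For full perturbations we have in addition:*

(ii) *For every proper $p$ with $V(p)<\infty$ and every $d$,*

$$
V_+(p;d)=\inf_{a\in M(p)}s(d,a).\tag{5.1}
$$

(iii) *For each compact set $\Pi$ of proper parameters there is $\rho>0$ with the following property. If $p=(c,z)\in\Pi$ and $V(p)\le r<\infty$, then $(p,r)$ lies in a closed ball of radius $\rho$ contained in the epigraph of $V$, and $z$ lies in a closed ball of radius $\rho$ contained in $\mathcal A(c)$.*

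**Remark 5.2:** The inequality $\le$ in (5.1) is the counterpart for (1.1) of [10, Theorem 3.1 and Remark 3.7]. Under the assumptions of (ii), the gap which motivates the higher order conditions in [10, Chapter 4] is thus absent, at abnormal parameters as well as at normal ones.

**Remark 5.3:** For $\kappa=t$ all parameters are proper, so each $\mathcal A(c)$ is a union of closed balls of one radius. In particular it has finite perimeter (cf. [1]). This holds in every dimension $n$, even if $U$ is a circle.

**Proof of Theorem 5.1:** *Step 1: Proof of (ii).* Lemma 4.3 gives $V_+(p;d)\le s(d,a)$ if $a$ is normal, and also if $a$ is abnormal and $\pi(a)d<0$. The abnormal case with $\pi(a)d=0$ follows because $\pi(a)\neq0$ and $V_+(p;\cdot)$ is lower semicontinuous.

Conversely, let $s>V_+(p;d)$ be real. There are $p_j=p+\varepsilon_jd_j$, with $\varepsilon_j\downarrow0$ and $d_j\to d$, such that $V(p_j)\le V(p)+\varepsilon_js$. A subsequence of arcs $a_j\in M(p_j)$ converges to some $a\in M(p)$. Suppose that the generator of $\Omega(a)$ satisfies $\pi(a)d+y^0s>0$. Then Lemma 4.3, applied to $(-d,-s)$, gives

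$$
V(p)<V(p_j)-\varepsilon_js\le V(p),
$$

which is impossible. Hence $\pi(a)d+y^0s\le0$, and this means $s(d,a)\le s$.

*Step 2: Two-sided variations.* We use smooth vector fields $W(t,u)$ on $\mathbf R^m$, compactly supported in $u$, with $W(t,u)\in T_u$ for $u\in U$. For frozen $t$ their flows preserve $U$. Finitely many such fields span all the spaces $T_u$. To see this, take local coordinates which include the active constraints, and cut off the fields $\partial_i$ for the free coordinates and $u^i\partial_i$ for the inequality coordinates.

Transport $\sigma_t$ by the flow of $W(t,\cdot)$. The first variation of $(I,x(1))$, multiplied by $Y(1)$ for a solution $Y$ of (1.3), equals

$$
\int_0^1\!\!\int_UH_uW\,d\sigma_t\,dt .
$$

Since $W$ may be multiplied by any smooth function, this vanishes for all $W$ exactly when $Y\in\Lambda(a)$. So these first variations form a subspace of $\mathbf R^{1+n}$ whose annihilator is $\{Y(1)\mid Y\in\Lambda(a)\}$.

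Fix fields $W_1,\dots,W_n$ and a relaxed control $\sigma'$. For $b\in\mathbf R^n$ let $\sigma_t^b$ be the image of $\sigma_t$ under the time-one flow of $\sum b^iW_i(t,\cdot)$. Define

$$
\Psi_\sigma(c,b,\varepsilon)=(c,x(1),I),
$$

where $x$ and $I$ are computed with $(1-\varepsilon)\sigma^b+\varepsilon\sigma'$. This makes sense for $|\varepsilon|\le1$. For $0\le\varepsilon\le1$ the value lies in the epigraph of $V$. Transporting $\sigma$ amounts to composing $F$ with a smooth map. Hence $\Psi_\sigma$ is smooth, and its derivatives are jointly continuous in $(\sigma,c,b,\varepsilon)$.

*Step 3: Proof of (i).* Let $a\in M(p)$. Since $\Lambda(a)$ contains no nonzero element with $y^0=0$, we can choose the $W_i$ such that $\partial x(1)/\partial b$ is invertible. Put $\varepsilon=0$.

For all arcs $\tilde a$ near $a$, admissible for parameters $\tilde p$ near $p$, the implicit function theorem solves $x(1)=z$ for $b$ as a function of $(c,z)$ on a ball of fixed radius about $\tilde p$. The resulting cost $\varphi$ has uniformly bounded second derivatives and satisfies $\varphi\ge V$ and $\varphi(\tilde p)=I(\tilde a)$.

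The set $M(p)$ is compact, and $M(\tilde p)$ lies in any given neighbourhood of it when $\tilde p$ is near $p$. Hence, near $p$, the function $V$ is the pointwise minimum of functions with a common bound on their second derivatives. This proves (i).

*Step 4: Proof of (iii).* Let $a$ be admissible for some $p\in\Pi$. Since $\dim\Lambda(a)\le1$, there are $W_1,\dots,W_n$ with independent first variations. Let $Y\neq0$ solve (1.3), with $Y(1)$ orthogonal to these variations. By Theorem 3.1 (iii) there is $\sigma'$ with $\int_0^1H(\sigma'-\sigma)\,dt\neq0$. Then the derivative of $\Psi_\sigma$ at $(c,0,0)$ is invertible.

For $(\tilde\sigma,\tilde c)$ near $(\sigma,c)$, the map $\Psi_{\tilde\sigma}$ therefore has an inverse on a ball of fixed radius about $\Psi_{\tilde\sigma}(\tilde c,0,0)$, with uniform $C^2$ bounds. The $\varepsilon$-component of this inverse vanishes at the centre, and its gradient there is bounded away from zero. So the set where it lies in $[0,1]$ contains a closed ball of fixed radius passing through $\Psi_{\tilde\sigma}(\tilde c,0,0)$. This ball lies in the epigraph of $V$.

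The pairs $(\sigma,c)$ with $(c,x(1))\in\Pi$ form a compact set, so one radius serves for all of them. Translating the balls upwards gives the first assertion. For the second, repeat the argument with $c$ frozen and project the balls from $\mathbf R^{n+1}$ to $\mathbf R^n$. ∎

**Remark 5.4:** In case A) with $A=0$, the value $V(p)$ is also the infimum over piecewise continuous controls, which is the class used in [10]. Indeed, piecewise constant controls are dense among the relaxed ones [18]. If $\tilde a$ in Step 3 has such a control, then $\varphi(p)$ is the cost of an arc which is admissible for $p$ and has a piecewise continuous control. Moreover $\varphi(p)\to V(p)$ as $\tilde a\to a$.

## 6. Two examples

Case B) of Theorem 4.1 cannot be removed by a perturbation. For $A=0$ it holds at every proper parameter $(c,z)$ with $z$ on the boundary of the compact set $\mathcal A(c)$. The first example shows that condition (1.2) cannot be omitted.

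**Example 6.1:** Let $n=m=1$, $k=A=0$, $U=[-1,1]$, $f=u$ and $X_0=0$, and let $L$ be arbitrary. After a small perturbation $P(t,u)$ we still have $f_u>0$ on $[0,1]\times U$. The right end point $z^*$ of the attainable interval is then reached only by $u\equiv1$.

This arc has the abnormal multiplier $y^0=0$, $y\equiv1$. It also has a normal multiplier for each sufficiently large value of $y(1)$, since then $H_u=yf_u-L_u>0$. So neither case of Theorem 4.1 holds at $z^*$, for an open set of perturbations.

The second example shows that the theorem has no counterpart in nonlinear programming.

**Example 6.2:** Minimize $b_1b_2$ over $|b|\le1$ subject to $b_1=p_1$ and $b_2^2=p_2$. Near $p=0$ we have

$$
V(p)=-|p_1|\sqrt{p_2}\quad(p_2\ge0),\qquad V(p)=+\infty\quad(p_2<0).
$$

Thus $V$ is calm at $0$ without being finite near $0$.

This behaviour survives every sufficiently small smooth perturbation of the three functions. By the implicit function theorem and the Morse lemma with a parameter, the constraints can be written near $b=0$ as $b_1=p_1$, $b_2^2+h(b_1)=p_2$. The cost becomes $j_0(b_1)+j_1(b_1)b_2+O(b_2^2)$, where $j_1$ has a zero $b^*$ near $0$. For $p$ near $p^*=(b^*,h(b^*))$, feasible points satisfy $b_2^2=O(|p-p^*|)$ and $j_1(b_1)=O(|p-p^*|)$. So $V$ is calm at $p^*$, while $V(p)=+\infty$ for $p_2<h(p_1)$.

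In this example the coexistence of normal and abnormal multipliers imposes finitely many conditions, which the parameters can meet. Along an arc of (1.1), under (1.2), it imposes a surplus equation on a set of times of positive measure. By Lemma 2.1 this amounts to infinitely many conditions, and a generic family with finitely many parameters avoids them.
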